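\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\def\lto{\longrightarrow}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Lasry-Lions regularization and retractions\\ onto balls of smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $H$ be a real Hilbert space with closed unit ball $B$, and let
$\ell_\infty(H)$ be the space of bounded functions $f:H\lto\Rm$, with the
uniform norm $\|f\|_\infty$. The operators
$$
T_tf(x)=\inf_y\big(f(y)+\|y-x\|^2/t\big),\qquad
\check T_tf(x)=\sup_y\big(f(y)-\|y-x\|^2/t\big)
$$
act on this space. So does $R_t=\check T_t\circ T_{2t}\circ\check T_t$, which is
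Bernard's symmetric form of the regularization of Lasry and Lions \cite{LL}.
For an integer $m\geq1$ and $\alpha\in(0,1]$, we denote by $K^{m,\alpha}$ the set
of bounded functions $f$ of class $C^m$ (in the Fr\'echet sense) such that
$$
\|D^mf(x)-D^mf(y)\|\leq\|x-y\|^\alpha\qquad\text{for all }x,y\in H.
$$
A retraction onto a subset is a map with values in that subset which fixes each
of its points. We start from two known results.

\begin{thm}[Bernard, \cite{B}]\label{bernard}
The operator $R_t$ is a $1$-Lipschitz retraction of $\ell_\infty(H)$ onto
$(2/t)K^{1,1}$.
\end{thm}

\begin{thm}[Nemirovskii-Semenov, \cite{NS}]\label{ns}
On the unit ball of $\ell_2$, there is a uniformly continuous function which is
not a uniform limit of functions with uniformly continuous second derivative.
\end{thm}

By Theorem \ref{ns}, an operator with $C^{2,\alpha}$ values cannot approximate
all uniformly continuous functions. This leaves room for a smoother version of
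Theorem \ref{bernard}, because a retraction has to be accurate only on functions
which are already smooth. A continuous retraction onto the closed convex set
$K^{2,\alpha}$ does exist, by Dugundji's theorem \cite{D}.

We show that there is no uniformly continuous one in infinite dimension, and that
quadratic forms suffice to detect this. Let $\cQ$ be the set of continuous
quadratic forms $q$ of finite rank on $H$ with $\|q\|:=\sup_B|q|\leq1$. To make
them bounded, we fix a smooth function $\chi_0:\Rm\lto[0,1]$, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[4,\infty)$, and we put
$\chi(x)=\chi_0(\|x\|^2)$. Then $\chi q=q$ on $B$, and
$\|\chi q\|_\infty\leq4\|q\|$.

\begin{thm}\label{main}
Let $H$ be infinite dimensional. No map
$$
S:\{f\in\ell_\infty(H):\|f\|_\infty\leq4\}\lto\ell_\infty(H)
$$
has all three of the following properties.
\begin{itemize}
\item Stability: $S$ is uniformly continuous for the uniform norm.
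\item Regularization: each $Sf$ is $C^2$, and the Hessians $D^2Sf$ have a modulus
of continuity on $2B$ which does not depend on $f$.
\item Consistency: there is $c<1$ such that $|S(\chi q)-q|\leq c$ on $B$ for each
$q\in\cQ$.
\end{itemize}
\end{thm}

No linearity, monotonicity or invariance is assumed, and $Sf$ need not be close
to $f$ in general. The condition $c<1$ cannot be relaxed, since the zero map
achieves $c=1$. For small $t$, the operator $R_t$ is stable, it is consistent
with $c=0$, and its values have $(2/t)$-Lipschitz gradients. Thus a uniform bound
at the second order is possible, while a uniform modulus of continuity at that
order, however weak, is not. We do not know whether the theorem persists if this
modulus may depend on $f$.

An operator which preserves order and commutes with the addition of constants is
$1$-Lipschitz, hence stable. This covers all compositions and averages of inf
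convolutions, sup convolutions and Markov operators. For retractions, we obtain
the following statement, in which any loss in the constant is allowed.

\begin{cor}\label{retract}
Let $H$ be infinite dimensional, and let $m\geq2$, $\alpha\in(0,1]$ and $M\geq1$.
A map $S:\ell_\infty(H)\lto MK^{m,\alpha}$ which fixes each point of
$K^{m,\alpha}$ cannot be uniformly continuous on all bounded sets.
\end{cor}

In dimension $n$, one can ask how large the loss $M$ has to be if the Lipschitz
constant of $S$ is kept independent of $n$. For $m=2$, we determine its order.

\begin{thm}\label{finite}
Let $H=\Rm^n$ and $\alpha\in(0,1]$. Consider maps
$S:\ell_\infty(\Rm^n)\lto MK^{2,\alpha}$ which fix each point of $K^{2,\alpha}$.
\begin{itemize}
\item If such a map is $L$-Lipschitz, then $M\geq c_L\,n^{\alpha/2}$, where
$c_L>0$ depends only on $L$.
\item There is such a map which is $600$-Lipschitz, with $M=150\,n^{\alpha/2}$.
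\end{itemize}
\end{thm}

The example behind these lower bounds also has a consequence for spaces of
operators. A complete metric space is called an absolute uniform retract if
every metric space which contains it isometrically has a uniformly continuous
retraction onto it.

\begin{thm}\label{operators}
On an infinite dimensional real or complex Hilbert space, neither the closed unit
ball of the bounded operators nor that of the compact operators is an absolute
uniform retract for the operator norm.
\end{thm}

\subsection*{Notes and credits}

Theorem \ref{bernard} is a rewording of results in \cite{B}. Lemma 1 of that paper
shows that $\|x\|^2/t\pm R_tf$ are both convex. This is classically equivalent to
the gradient being $(2/t)$-Lipschitz (the constant obtained in \cite{B} is $6/t$).
The pinching property, with equal upper and lower functions, shows that $R_t$
fixes all such functions. Finally, $R_t$ preserves order and commutes with
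constants.

For linear maps, the closest result we know is that of H\'ajek and Russo
\cite{HR}: the norms of the projections from Lipschitz functions on the Euclidean
ball onto quadratic forms tend to infinity with the dimension. Lipschitz
retractions can often be linearized, following Lindenstrauss \cite{L}. That method
does not apply to uniformly continuous maps on bounded sets. For instance, the
ball of $\ell_2$ is an absolute uniform retract (see \cite[Chapter 1]{BL}),
although $\ell_2$ is not complemented in $\ell_\infty$. Kalton \cite{K} showed that
the ball of a Banach space can fail to be an absolute uniform retract, by
constructing a suitable subspace of $L_1$. Naor \cite{N} gave a related
obstruction to uniformly continuous extension from nets. We have not found the
case of the operator norm in the literature.

Several of our tools are borrowed. Averaging a hypothetical map over a group of
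isometries is a standard step, used in \cite{L,N,HR}. The random subspaces of
Lemma \ref{subspace} go back to Kashin \cite{Ka}, and the formula in Lemma
\ref{cube} is that of McShane's extension. In Section \ref{envelopes}, we compare
an envelope with the mean of its translates, as is usual for convex envelopes (see
for example \cite{KK}). Perturbation by a strict subsolution and the final
Gaussian convolution are also familiar devices.

\section{A cube of quadratic forms}\label{forms}

We construct quadratic forms $q_\sigma$ indexed by the vertices of a discrete
cube. They can be approximated by functions which change very little along each
edge (Lemma \ref{cube}). In any smooth approximation, however, the Hessian changes
by a definite amount along some edge (Lemma \ref{jump}).

For $I\subset\{1,\dots,d\}$, let $P_I$ be the corresponding coordinate projection
of $\Rm^d$.

\begin{lem}\label{subspace}
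For each $\delta>0$, there is an integer $N=N(\delta)\geq1$ with the following
property. For each integer $k\geq1$, there is an orthogonal projection $P$ of rank
$k$ in $\Rm^{Nk}$ such that $\|P_IP\|\leq\delta$ whenever $|I|\leq k$.
\end{lem}

\begin{proof}
We use the following estimates, see \cite[Theorem II.13]{DS}. If $\Gamma$ is an
$l\times k$ matrix with independent standard Gaussian entries, $l\geq k$, and
$t>0$, then
$$
\Pm\big(\|\Gamma\|>\sqrt l+\sqrt k+t\big)\leq e^{-t^2/2},\qquad
\Pm\Big(\min_{\|\xi\|=1}\|\Gamma\xi\|<\sqrt l-\sqrt k-t\Big)\leq e^{-t^2/2}.
$$
Let $\Gamma$ have $Nk$ rows, and take $t=\lambda\sqrt k$ with
$\lambda=\sqrt{4+2\log N}$, so that $e^{-t^2/2}=(e^2N)^{-k}$. We apply the second
estimate to $\Gamma$, and the first to each of its $\binom{Nk}{k}\leq(eN)^k$
submatrices with $k$ rows. The exceptional events have total probability at most
$e^{-1}+e^{-2}<1$. Hence some matrix $\Gamma$ satisfies
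$$
\|P_I\Gamma\xi\|\leq(2+\lambda)\sqrt k\,\|\xi\|,\qquad
\|\Gamma\xi\|\geq(\sqrt N-1-\lambda)\sqrt k\,\|\xi\|
$$
for all $\xi\in\Rm^k$ and all $|I|\leq k$. It suffices to choose $N$ with
$2+\lambda\leq\delta(\sqrt N-1-\lambda)$, and to let $P$ be the orthogonal
projection onto the range of $\Gamma$.
\end{proof}

Fix $\delta$, $N$, $k$ and $P$ as in this lemma, and put $d=Nk$. The group
$\{-1,1\}^d$ acts on $\Rm^d$ by changing the signs of the coordinates. We let it
act on $\Rm^{2d}=\Rm^d\times\Rm^d$ by $\sigma(x,y)=(x,\sigma y)$. We write
$|\sigma-\tau|$ for the number of indices at which $\sigma$ and $\tau$ differ, and
we call $\sigma$ and $\tau$ neighbours if this number is $1$. Our quadratic forms
are
$$
q(x,y)=2\langle Px,y\rangle,\qquad q_\sigma=q\circ\sigma .
$$
They satisfy $\|q_\sigma\|=1$.

\begin{lem}\label{cube}
Let $h_\sigma$, $\sigma\in\{-1,1\}^d$, be bounded functions on an arbitrary set,
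such that $\|h_\sigma-h_\tau\|_\infty\leq4\|q_\sigma-q_\tau\|$ for all
$\sigma,\tau$. Then the functions
$$
f_\sigma:=\max_\tau\big(h_\tau-8|\sigma-\tau|/k\big)
$$
satisfy $\|f_\sigma\|_\infty\leq\max_\tau\|h_\tau\|_\infty$ and
$\|f_\sigma-h_\sigma\|_\infty\leq8\delta$. If $\sigma$ and $\tau$ are neighbours,
then $\|f_\sigma-f_\tau\|_\infty\leq8/k$.
\end{lem}

\begin{proof}
Let $I$ be the set of indices where $\sigma$ and $\tau$ differ. We have
$$
|q_\sigma(x,y)-q_\tau(x,y)|\leq4\|P_IPx\|\,\|y\|
\leq2\|P_IP\|\,(\|x\|^2+\|y\|^2).
$$
The norm $\|P_IP\|$ is at most $\delta$ if $|I|\leq k$, and at most $1\leq|I|/k$
otherwise. Therefore $h_\tau\leq h_\sigma+8\delta+8|\sigma-\tau|/k$, which gives
$h_\sigma\leq f_\sigma\leq h_\sigma+8\delta$. The bound on $\|f_\sigma\|_\infty$
follows from $h_\sigma\leq f_\sigma\leq\max_\tau h_\tau$. The last assertion
follows from the triangle inequality in the cube.
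\end{proof}

In the next lemma, the lower bound does not depend on $k$.

\begin{lem}\label{jump}
Let $g_\sigma$, $\sigma\in\{-1,1\}^d$, be $C^2$ functions on $\Rm^{2d}$. Assume
that, on the closed unit ball, we have $|g_\sigma-q_\sigma|\leq c$ for each
$\sigma$, and $\|D^2g_\sigma-D^2g_\tau\|\leq\kappa$ for each pair of neighbours.
Then
$$
\kappa\geq2(1-c)/\sqrt N .
$$
\end{lem}

\begin{proof}
Set $g=2^{-d}\sum_\sigma g_\sigma\circ\sigma$. Since $q_\sigma\circ\sigma=q$, we
have $|g-q|\leq c$ on the unit ball. Let $s_i\in\{-1,1\}^d$ be the element which
changes only the $i$-th sign. The function
$$
o_i:=g-g\circ s_i=2^{-d}\sum_\sigma(g_\sigma-g_{\sigma s_i})\circ\sigma
$$
satisfies $o_i\circ s_i=-o_i$, and $\|D^2o_i\|\leq\kappa$ on the unit ball.

Let $z$ be a random vector, uniformly distributed on the sphere of radius
$1/\sqrt2$ in the range of $P$. The points $(z,\sigma z)$ have norm $1$. With
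$(e_i)$ the standard basis of $\Rm^d$, we claim that
\begin{equation}\label{edge}
\big|\Em\,o_i(z,\sigma z)\big|\leq\kappa\,\|Pe_i\|/k
\qquad\text{for all $i$ and $\sigma$.}
\end{equation}
If $Pe_i=0$, then $z_i=0$. The point $(z,\sigma z)$ is then fixed by $s_i$, so
that $o_i$ vanishes there.

Otherwise, put $v=Pe_i/\|Pe_i\|$, and write $z=z'+tv$ with $z'$ orthogonal to
$v$. The pairs $(z',t)$ and $(z',-t)$ have the same law, and $\Em\,t^2=1/(2k)$.
Since $z'_i=\langle z',Pe_i\rangle=0$, the point $p=(z',\sigma z')$ is fixed by
$s_i$. We decompose
$$
(v,\sigma v)=a+b,\qquad b=(0,\sigma_iv_ie_i).
$$
Then $s_ia=a$, $s_ib=-b$, $\|a\|\leq\sqrt2$ and $\|b\|=v_i=\|Pe_i\|$. We have
$(z,\sigma z)=p+ta+tb$. The symmetry of $t$ and the relation
$o_i\circ s_i=-o_i$ give
\begin{align*}
4\,\Em\,o_i(z,\sigma z)=\Em\big[\,&o_i(p+ta+tb)-o_i(p+ta-tb)\\
&-o_i(p-ta+tb)+o_i(p-ta-tb)\,\big].
\end{align*}
These four points have norm $1$, so the parallelogram which they span lies in the
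unit ball. The expression in brackets is equal to
$$
t^2\int_{-1}^1\!\int_{-1}^1D^2o_i(p+\xi ta+\zeta tb)[a,b]\,d\xi\,d\zeta ,
$$
and its absolute value is at most $4\sqrt2\,\kappa\,t^2\|Pe_i\|$. Taking
expectations proves (\ref{edge}).

We now change the signs one at a time. With $\sigma^i=s_1\cdots s_{i-1}$, we have
$$
g(z,z)-g(z,-z)=\sum_{i=1}^do_i(z,\sigma^iz).
$$
The left side is at least $2-2c$, because $q(z,\pm z)=\pm1$. Since
$\sum_i\|Pe_i\|^2=k$, the estimate (\ref{edge}) and the Cauchy-Schwarz inequality
yield
\[
2-2c\leq\frac\kappa k\sum_{i=1}^d\|Pe_i\|\leq\frac\kappa k\sqrt{dk}
=\kappa\sqrt N .\qedhere
\]
\end{proof}

The last lemma of this section converts a bound on a function into a bound on its
Hessian. We write $\partial_e^2u$ for the second derivative of $u$ in the
direction $e$.

\begin{lem}\label{interpolation}
Let $u$ be a bounded $C^2$ function on $H$, let $x\in H$ and $r>0$, and assume that
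$\|D^2u(y)-D^2u(x)\|\leq\eta$ when $\|y-x\|\leq r$. Then, for each unit vector $e$,
$$
\big|u(x+re)+u(x-re)-2u(x)-r^2\partial_e^2u(x)\big|\leq\eta r^2 .
$$
In particular, $\|D^2u(x)\|\leq4\|u\|_\infty/r^2+\eta$.
\end{lem}

\begin{proof}
The second difference equals $\int_{-r}^r(r-|t|)\,\partial_e^2u(x+te)\,dt$, and
$\|D^2u(x)\|$ is the supremum of $|\partial_e^2u(x)|$ over unit vectors $e$.
\end{proof}

It follows that each function of $K^{2,\alpha}$ has a bounded Hessian. It also
follows that the Hessians of a uniformly convergent sequence in $K^{2,\alpha}$
converge uniformly, so that $K^{2,\alpha}$ is closed in $\ell_\infty(H)$.

\section{Envelopes with variable bounds on the Hessian}\label{envelopes}

This section serves only for the second part of Theorem \ref{finite}. We take
$H=\Rm^n$ and $K=K^{2,\alpha}$, and we set
$$
\cD=\{f\in\ell_\infty(\Rm^n):\dist(f,K)<1\}.
$$
A \emph{model} of $f\in\cD$ is a function $g\in K$ with $\|f-g\|_\infty\leq1$. We
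want to replace $f$ by a function whose difference with $g$ is bounded in
$C^{1,1}$. The formula $g+R_1(f-g)$ would do this, but it requires the choice of a
model. We shall instead use bounds on second derivatives which are computed from
$f$ alone.

Let $w$ be bounded, $\mu$ continuous, and $e$ a unit vector. We write
$\partial_e^2w\geq\mu$ if, for each $x$, the function $t\mapsto w(x+te)$ is the sum
of a convex function and of a second primitive of $t\mapsto\mu(x+te)$. This has
the usual meaning when $w$ is $C^2$. Such inequalities can be added, translated and
multiplied by non-negative constants, and they pass to bounded suprema of functions
$w$. The inequality $\partial_e^2w\leq\mu$ means $\partial_e^2(-w)\geq-\mu$.

For $f\in\cD$ and each unit vector $e$, we define
$$
\mu^f_e:=\check T_1\big(f(\cdot+e)+f(\cdot-e)-2f\big)-7 .
$$
The function $\mu_e^f+\|\cdot\|^2$ is a finite supremum of affine functions, hence
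is convex and continuous. We also have
$\|\mu^f_e-\mu^{f'}_e\|_\infty\leq4\|f-f'\|_\infty$.

Let $g$ be a model of $f$. By Lemma \ref{interpolation}, the second difference
above is within $5$ of $\partial_e^2g$. Since $\partial_e^2g$ is $\alpha$-H\"older
with constant $1$, and $r^\alpha-r^2\leq1$ for all $r\geq0$, we have
\begin{equation}\label{holder}
\partial_e^2g-1\leq T_1(\partial_e^2g)\leq\partial_e^2g
\leq\check T_1(\partial_e^2g)\leq\partial_e^2g+1 .
\end{equation}
Consequently,
\begin{equation}\label{mu}
\partial_e^2g-12\leq\mu_e^f\leq\partial_e^2g-1 .
\end{equation}
Let $\cC(f)$ be the set of bounded functions $w$ such that
$\partial_e^2w\geq\mu_e^f$ for every unit vector $e$. It contains $g$, and it is
stable under the addition of constants. For a bounded function $\varphi$, we put
$$
A_f\varphi:=\sup\{w\in\cC(f):w\leq\varphi\}.
$$
This function belongs to $\cC(f)$ and lies below $\varphi$.

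\begin{lem}\label{comparison}
Let $g$ be a model of $f\in\cD$, and let $\|\varphi-g\|_\infty\leq1$.
\begin{itemize}
\item[(i)] We have $\|A_f\varphi-g\|_\infty\leq1$, and
$\partial_e^2(A_f\varphi-g)\geq-12$ for all $e$.
\item[(ii)] If $\theta\geq0$, and if a bounded function $w\leq\varphi$ satisfies
$\partial_e^2w\geq\mu_e^f-\theta$ for all $e$, then $w\leq A_f\varphi+2\theta$.
\item[(iii)] If $f',g',\varphi'$ satisfy the same assumptions as $f,g,\varphi$, then
$$
\|A_f\varphi-A_{f'}\varphi'\|_\infty\leq\|\varphi-\varphi'\|_\infty+8\|f-f'\|_\infty .
$$
\end{itemize}
\end{lem}

\begin{proof}
We have $g-1\leq A_f\varphi\leq\varphi\leq g+1$. Together with (\ref{mu}), this
gives (i). It also gives (ii) when $\theta\geq1$. When $\theta<1$, consider
$\tilde w=(1-\theta)w+\theta(g-1)\leq\varphi$. By (\ref{mu}),
$$
\partial_e^2\tilde w\geq(1-\theta)(\mu_e^f-\theta)+\theta(\mu_e^f+1)\geq\mu_e^f .
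$$
Hence $A_f\varphi\geq\tilde w=w-\theta(w-g+1)\geq w-2\theta$. For (iii), we apply
(ii) to $w=A_{f'}\varphi'-\|\varphi-\varphi'\|_\infty$ with
$\theta=4\|f-f'\|_\infty$, and then exchange the two triples.
\end{proof}

We define, for $f\in\cD$,
$$
Uf:=-A_{-f}(-f),\qquad Wf:=A_f(Uf).
$$
If the functions $\mu_e^f$ were replaced by the constant $-2/t$, then $A_f$ would
become $\check T_t\circ T_t$, and $W$ would become Bernard's operator $R_t$.

\begin{lem}\label{W}
The map $W$ is $17$-Lipschitz on $\cD$. If $g$ is a model of $f$, then the function
$u=Wf-g$ satisfies $\|u\|_\infty\leq1$, and $-12\leq\partial_e^2u\leq24$ for all $e$.
\end{lem}

\begin{proof}
Since $-g$ is a model of $-f$, Lemma \ref{comparison} shows that $U$ is
$9$-Lipschitz, that $\|Uf-g\|_\infty\leq1$, and that $\partial_e^2(Uf-g)\leq12$.
A second application, with $\varphi=Uf$, gives all the assertions except the upper
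bound on $\partial_e^2u$. In particular, $u+6\|\cdot\|^2$ is convex, so that $u$ is
continuous.

Fix a unit vector $e$ and $r\in(0,1]$. For any function $h$, write
$$
\overline h(x)=\big(h(x+re)+h(x-re)\big)/2 .
$$
The bounded function $\psi=T_1(\partial_e^2g)$ satisfies
$\partial_{e'}^2\psi\leq2$ for every unit vector $e'$. By Lemma
\ref{interpolation} and (\ref{holder}),
\begin{equation}\label{mean}
r^2\psi/2-r^2/2\leq\overline g-g\leq r^2\psi/2+r^2 .
\end{equation}
Since $\overline{Uf-g}\leq Uf-g+6r^2$, we get
$\overline{Wf}\leq\overline{Uf}\leq Uf+r^2\psi/2+7r^2$. The function
$$
w:=\overline{Wf}-r^2\psi/2-7r^2
$$
thus lies below $Uf$. For every unit vector $e'$, the convexity of
$\mu_{e'}^f+\|\cdot\|^2$ gives
$$
\partial_{e'}^2w\geq\overline{\mu_{e'}^f}-r^2\geq\mu_{e'}^f-2r^2 .
$$
By Lemma \ref{comparison} (ii), we have $w\leq Wf+4r^2$, that is,
$\overline{Wf}-Wf\leq r^2\psi/2+11r^2$. With (\ref{mean}), this gives
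$\overline u-u\leq12r^2$. As $e$ and $r\in(0,1]$ are arbitrary, the continuous
function $u-12\|\cdot\|^2$ is locally midpoint concave, hence concave.
\end{proof}

The dimension appears only in the next step.

\begin{lem}\label{onescale}
There is a $51$-Lipschitz map $S_0:\cD\lto150\,n^{\alpha/2}K$ such that
$\|S_0f-f\|_\infty\leq24$ for each $f\in\cD$.
\end{lem}

\begin{proof}
Let $Z$ be a standard Gaussian vector of $\Rm^n$, and set
$$
G_th(x)=\Em\,h(x+\sqrt t\,Z),\qquad G=2G_{1/n}-G_{2/n},\qquad S_0=G\circ W .
$$
The linear operator $G$ has norm at most $3$ on bounded continuous functions, so
$S_0$ is $51$-Lipschitz. Let us write $Wf=g+u$ as in Lemma \ref{W}, and let $t$ be
$1/n$ or $2/n$.

We have $Gg\in3K$. The operator $G$ fixes the polynomials of degree at most two, and
$g(x+y)$ differs from its second order Taylor polynomial at $x$ by at most
$\|y\|^{2+\alpha}/2$. Since
$$
\Em\|\sqrt t\,Z\|^{2+\alpha}\leq1+t^2\,\Em\|Z\|^4=1+t^2(n^2+2n)\leq13,
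$$
we get $\|Gg-g\|_\infty\leq20$. Therefore
$$
\|S_0f-f\|_\infty\leq\|Gu\|_\infty+\|Gg-g\|_\infty+\|g-f\|_\infty\leq24 .
$$

By Lemma \ref{W}, the smooth functions $G_{t/2}u$ and $G_tu$ have Hessians of norm
at most $24$. For a bounded continuous $h$, the formula
$$
\partial_eG_sh(x)=s^{-1/2}\,\Em\big[h(x+\sqrt s\,Z)\langle Z,e\rangle\big]
$$
shows that $G_sh$ is $(\|h\|_\infty/\sqrt s)$-Lipschitz. We apply this with $s=t/2$
to the second directional derivatives of $G_{t/2}u$, and find that $D^2G_tu$ is
$24\sqrt{2n}$-Lipschitz. Hence
$$
\|D^2G_tu(x)-D^2G_tu(y)\|\leq48\min\big(1,\sqrt n\,\|x-y\|\big)
\leq48\,n^{\alpha/2}\|x-y\|^\alpha .
$$
We conclude that $S_0f=Gg+Gu$ belongs to $(3+144\,n^{\alpha/2})K$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
We first prove an inequality which is valid in any dimension. Let $S$ be a map
from $\{\|f\|_\infty\leq4\}$ to the bounded $C^2$ functions on $H$, such that
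$|S(\chi q)-q|\leq c$ on $B$ for each $q\in\cQ$. We put
\begin{align*}
\omega(t)&=\sup\big\{\|Sf-Sf'\|_\infty:\|f-f'\|_\infty\leq t\big\},\\
\rho(r)&=\sup\big\{\|D^2Sf(y)-D^2Sf(x)\|:x\in B,\ \|y-x\|\leq r\big\},
\end{align*}
where $f$ and $f'$ range over the domain of $S$. Let $\delta>0$, let
$N=N(\delta)$, and let $k\geq1$ be an integer with $2Nk\leq\dim H$. Then, for each
$r>0$,
\begin{equation}\label{key}
\frac{2\big(1-c-\omega(8\delta)\big)}{\sqrt N}
\leq\frac{4\,\omega(8/k)}{r^2}+2\rho(r).
\end{equation}

To see this, identify $\Rm^{2Nk}$ with a subspace of $H$. Composed with the
orthogonal projection onto this subspace, the forms $q_\sigma$ of Section
\ref{forms} become elements of $\cQ$. Lemma \ref{cube} applies to
$h_\sigma=\chi q_\sigma$, and provides functions $f_\sigma$ in the domain of $S$.
On $B$, we have
$$
|Sf_\sigma-q_\sigma|\leq c+\omega(8\delta).
$$
If $\sigma$ and $\tau$ are neighbours, then
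$\|Sf_\sigma-Sf_\tau\|_\infty\leq\omega(8/k)$. By Lemma \ref{interpolation}, the
Hessian of this difference is bounded on $B$ by the right side of (\ref{key}).
Lemma \ref{jump}, applied to the restrictions of the functions $Sf_\sigma$ to
$\Rm^{2Nk}$, now gives (\ref{key}).

Assume that $H$ is infinite dimensional and that $S$ has the three properties of
the statement. We fix $\delta$ such that $\omega(8\delta)<1-c$. The left side of
(\ref{key}) is then a positive constant. The right side tends to zero if we let
first $k\lto\infty$ and then $r\lto0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{retract}]
The derivatives of orders $m$ and $m+1$ of the functions $\chi q$, $q\in\cQ$, are
bounded by a constant which depends only on $m$. Hence there is $a_m>0$,
independent of $H$ and $\alpha$, such that $a_m\chi q\in K^{m,\alpha}$ for all
$q\in\cQ$.

Suppose that $S$ is uniformly continuous on bounded sets. The map
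$\tilde Sf=S(a_mf)/a_m$, considered on $\{\|f\|_\infty\leq4\}$, is stable and is
consistent with $c=0$. If $m=2$, it clearly has the regularization property. If
$m\geq3$, we note that $\tilde S$ is bounded, being uniformly continuous on a
bounded convex set. The Landau-Kolmogorov inequality bounds the third derivative of
a function on $\Rm$ in terms of its supremum and of the H\"older constant of its
$m$-th derivative. Applied on each line and followed by polarization, it shows that
$D^3\tilde Sf$ is bounded independently of $f$. So the regularization property holds
in this case too, and Theorem \ref{main} is contradicted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
We begin with the lower bound. Since $S$ fixes each point of $K=K^{2,\alpha}$, we
have $L\geq1$ and $M\geq1$. Put $\delta=1/(16L)$ and $N=N(\delta)$. If $n<2N$, then
$M\geq n^{\alpha/2}/\sqrt{2N}$.

Otherwise, let $k=\lfloor n/(2N)\rfloor\geq n/(4N)$. We apply (\ref{key}) to
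$\tilde Sf=S(a_2f)/a_2$, for which $c=0$, $\omega(t)\leq Lt$ and
$\rho(r)\leq Mr^\alpha/a_2$. This gives
$$
\frac1{\sqrt N}\leq\frac{32L}{kr^2}+\frac{2Mr^\alpha}{a_2}.
$$
The choice $r^2=64L\sqrt N/k$ leads to
$$
M\geq\frac{a_2}{4\sqrt N}\Big(\frac{n}{256\,LN^{3/2}}\Big)^{\alpha/2}
\geq\frac{a_2}{64\,L^{1/2}N^{5/4}}\;n^{\alpha/2}.
$$
As $N$ depends only on $L$, the first assertion is proved.

For the second assertion, we use Lemma \ref{onescale} at a scale adapted to
$\Delta(f):=\dist(f,K)$. For $j\in\mathbb Z$, the linear bijection
$$
\Lambda_jf(x)=2^jf\big(2^{-j/(2+\alpha)}x\big)
$$
maps $K$ onto itself and multiplies the uniform norm by $2^j$. The map
$S_j=\Lambda_j\circ S_0\circ\Lambda_j^{-1}$ is therefore defined and $51$-Lipschitz
on $\{\Delta<2^j\}$. It has values in $150\,n^{\alpha/2}K$, and
$\|S_jf-f\|_\infty\leq24\cdot2^j$.

Let $\lambda_j$ be the continuous function on $[0,\infty)$ which vanishes outside
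$(2^{j-2},2^j)$, equals $1$ at $2^{j-1}$, and is affine on the two remaining
intervals. It is $2^{2-j}$-Lipschitz, and $\sum_j\lambda_j=1$ on $(0,\infty)$. We set
$$
F_jf=\lambda_j(\Delta(f))\,(S_jf-f)\quad\text{if }\Delta(f)<2^j,
\qquad F_jf=0\quad\text{otherwise},
$$
and finally
$$
Sf=f+\sum_jF_jf .
$$
If $\Delta(f)=0$, then $f\in K$, because $K$ is closed, and $Sf=f$. If
$\Delta(f)>0$, then $Sf$ is a convex combination of at most two functions $S_jf$. In
both cases, $Sf\in150\,n^{\alpha/2}K$.

Let us estimate $\|F_jf-F_jf'\|_\infty$. If $\Delta(f)$ and $\Delta(f')$ are both
less than $2^j$, it is at most $(52+96)\|f-f'\|_\infty$. If
$\Delta(f)<2^j\leq\Delta(f')$, then
$\lambda_j(\Delta(f))\leq2^{2-j}\|f-f'\|_\infty$, and it is at most
$96\|f-f'\|_\infty$. Thus each $F_j$ is $148$-Lipschitz. At most four indices $j$
contribute to $Sf-Sf'$, so $S$ is Lipschitz with constant $1+4\cdot148\leq600$.
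\end{proof}

\begin{proof}[Proof of Theorem \ref{operators}]
Let $Y$ be either of the two balls, and let $B$ be the unit ball of the underlying
Hilbert space. The formula $J(A)(x,y)=\operatorname{Re}\langle Ax,y\rangle$ defines
an isometric embedding $J$ of $Y$ into the space $\ell_\infty(B\times B)$ of bounded
real functions on $B\times B$. Suppose that there is a map
$\pi:\ell_\infty(B\times B)\lto Y$, with a modulus of continuity $\omega$, such that
$\pi\circ J$ is the identity. We choose $\delta$ with $\omega(8\delta)\leq1/2$, and
put $N=N(\delta)$.

Given $k\geq1$, identify $\Rm^{2Nk}$ with the real span of an orthonormal family.
Let $A_\sigma$ be the self-adjoint operator which has the symmetric matrix of
$q_\sigma$ in this family and vanishes on its orthogonal complement. Then
$A_\sigma\in Y$ and $\|A_\sigma-A_\tau\|=\|q_\sigma-q_\tau\|$. We apply Lemma
\ref{cube} to $h_\sigma=J(A_\sigma)$, and we consider the quadratic forms
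$$
g_\sigma(x)=\operatorname{Re}\langle\pi(f_\sigma)x,x\rangle,\qquad x\in\Rm^{2Nk}.
$$
They satisfy $|g_\sigma-q_\sigma|\leq1/2$ on the unit ball, and
$\|D^2g_\sigma-D^2g_\tau\|\leq2\omega(8/k)$ for neighbours. Lemma \ref{jump} gives
$2\omega(8/k)\geq1/\sqrt N$, which is false for large $k$.
\end{proof}

\end{document}
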